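\documentclass[12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{FH}{Feldman--H\'ajek Theorem}
\newtheorem*{PT}{Pisot's Theorem}

\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand\bE{{\mathbb{E}}}
\newcommand\bR{{\mathbb{R}}}
\newcommand\bZ{{\mathbb{Z}}}
\newcommand\bP{{\mathbf{P}}}
\newcommand\cD{{\mathcal{D}}}

\begin{document}

\title[One Sensor and Pisot Numbers]{Identifying Speed and Damping in the
Stochastic Wave Equation with One Sensor: the Pisot Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G30; Secondary 11R06, 60G15, 60H15, 62M07}
\keywords{Equivalence of Gaussian measures, Pisot numbers,
Stochastic hyperbolic equations}

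\begin{abstract}
A damped stochastic wave equation on an interval, started from rest and
driven by space-time white noise, is observed for a fixed time through one
known linear functional. The speed $a\geq1$, the damping $|b|\leq 1/2$, and
the noise intensity are unknown. Only functionals whose Fourier coefficients
satisfy $\sum k^4g_k^4=\infty$ can identify speed or damping. When the
observation time exceeds the round-trip time of the faster wave, two distinct
parameter values are shown to give equivalent laws for some such functional
if and only if the dampings agree, the ratio $\lambda$ of the speeds is a
Pisot number, and the ratio of the noise intensities lies strictly between
$1$ and $\lambda^2$. For shorter observation times every ratio of speeds
occurs.
\end{abstract}

\maketitle

\section{Introduction}

Let $u=u(t,x)$ solve
\begin{equation}
\label{SWE}
\frac{\partial^2 u}{\partial t^2}=a^2\frac{\partial^2 u}{\partial x^2}
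-2b\frac{\partial u}{\partial t}+\sigma\dot W(t),\quad 0<t<T,\ 0<x<\pi,
\end{equation}
with zero initial and Dirichlet boundary conditions, where $\dot W$ is
space-time white noise. Write
$u(t,x)=\sqrt{2/\pi}\sum_{k\geq1}u_k(t)\sin(kx)$. The unknown parameter
$\theta=(a,b,\sigma)$ belongs to
$$
\Theta=\{a\geq 1,\ 2|b|\leq 1,\ \sigma>0\};
$$
the restrictions on $a$ and $b$ are those of Liu and Lototsky \cite{LL1}.
From the $N$ paths $u_1,\ldots,u_N$ they estimate $a^2$ and $b$ with errors
of order $N^{-3/2}$ and $N^{-1/2}$. Their estimators do not change when $u$
is multiplied by a constant. Thus the coefficients $u_k$, recorded
separately, determine speed and damping exactly, even if $\sigma$ is unknown.

Our goal is to find how much of this conclusion survives when only
\emph{one} process is recorded:
\begin{equation}
\label{Y}
Y(t)=\sum_{k\geq1}g_ku_k(t),\quad 0<t<T.
\end{equation}
We call a known real sequence $g\neq0$ a \emph{sensor} if
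$\sum k^{-4}g_k^2<\infty$. This is exactly the condition for $Y$ to exist as
a generalized process. Its law $\bP^g_\theta$ is Gaussian, so two such laws
are either singular or equivalent. In the first case one path decides between
the two parameter values without error. In the second case, written
$\bP^g_\theta\sim\bP^g_{\theta'}$, no sequence of estimators based on $Y$ is
consistent at both values. We call a sensor \emph{informative} if
\begin{equation}
\label{inf}
\sum_{k\geq1}k^4g_k^4=\infty.
\end{equation}
The value of $u$ at an interior point and the average of $u$ over an interval
are examples. If \eqref{inf} fails, then all laws with the same $\sigma$ are
equivalent (Theorem \ref{th:smooth}).

Consistency in hyperbolic models has been obtained by increasing the number
of modes \cite{LL1,LL2}, by letting $T\to\infty$ with a fixed observation
window (Jan\'ak \cite{Jan}), and by shrinking the support of local
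measurements (Ziebell \cite{Z}; Tiepner and Ziebell \cite{TZ}, where damping
is recovered from a growing number of them). Two earlier results are closer
to our question. For a parabolic equation observed at one point, Hildebrandt
and Trabs \cite[Proposition 2.3]{HT} determine which parameters give
equivalent laws. For the undamped wave equation on the whole space, the speed
enters the process $t\mapsto u(t,x)$, in law, only as a constant factor, and
so cannot be separated from $\sigma$; see Assaad, Gamain, and Tudor
\cite{AGT} and Tiepner, Trabs, and Ziebell \cite[Remark 2.2]{TTZ}. On a
bounded interval one expects the echoes from the boundary to remove this
ambiguity. We treat all sensors at once and show that the echoes do remove
it, with an arithmetic exception.

A \emph{Pisot number} is a real algebraic integer greater than $1$ whose
other conjugates all have modulus less than $1$. The integers $2,3,\ldots$
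and the golden ratio are Pisot numbers.

\begin{theorem}
\label{th:main}
Let $\theta=(a,b,\sigma)$ and $\theta'=(a',b',\sigma')$ be distinct points of
$\Theta$ with $\lambda=a'/a\geq1$.
\begin{enumerate}
\item Let $a'T>2\pi$. An informative sensor $g$ with
$\bP^g_\theta\sim\bP^g_{\theta'}$ exists if and only if
\begin{equation}
\label{pisot}
b=b',\qquad \lambda\ \text{is a Pisot number},\qquad
1<\sigma'/\sigma<\lambda^2.
\end{equation}
In that case, define $\gamma\in(0,2)$ by $\sigma'/\sigma=\lambda^\gamma$.
Every such sensor satisfies $|g_k|=k^{\gamma+o(1)}$ along a subsequence, and
there is one with $g_k=O(k^\gamma)$.
\item Let $a'T\leq2\pi$, $b=b'$, and $\sigma'/\sigma=\lambda^{3/2}$. Then,
whatever $\lambda$ is, $\bP^g_\theta\sim\bP^g_{\theta'}$ for the informative
sensor $g_k=k$, which measures the slope of $u$ at $x=0$.
\end{enumerate}
\end{theorem}

By a theorem of Siegel \cite{Sie}, the smallest Pisot number is the real root
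$\lambda_*=1.3247\ldots$ of $\lambda^3=\lambda+1$. This gives the following
consequence.

\begin{corollary}
\label{cor}
Let $g$ be informative, and let $aT>2\pi$ on a set
$\Theta_0\subset\Theta$. The laws $\bP^g_\theta$, $\theta\in\Theta_0$, are
pairwise singular under each of the following conditions:
\begin{enumerate}
\item $\sigma$ is constant on $\Theta_0$;
\item the $g_k$ are bounded, as when $Y$ is the integral of $u$ against a
finite measure;
\item the ratio of any two speeds in $\Theta_0$ is less than $\lambda_*$.
\end{enumerate}
The constant $\lambda_*$ cannot be increased.
\end{corollary}

These statements concern pairs of parameter values. We do not construct an
estimator on a continuum of parameters, and we do not study rates.

The arithmetic enters as follows. Mode $k$ contributes to $Y$ a spectral line
near the frequency $ak$, and a change of speed dilates the spectrum. The
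change goes unnoticed only if every visible line falls very close to another
line of the sensor. This produces integers $k_n$ with
$\sum(k_{n+1}-\lambda k_n)^2<\infty$, and Pisot's theorem applies, as it does
in Salem's work on Fourier transforms of Cantor measures \cite{Sal}. Most of
the proof deals with two difficulties. A line can be hidden by the tails of
other lines, so we have to find lines that stay visible under repeated
dilation. Also, the bounds on $\sigma'/\sigma$ depend on the spectrum between
the lines.

Section 2 describes the covariance of $Y$. Section 3 contains the examples,
and Section 4 proves that \eqref{pisot} is necessary. The theorems of
Feldman--H\'ajek and Pisot are stated in the Appendix.

We write $\cD=C_c^\infty((0,T))$, and use $(\cdot,\cdot)$ and $\|\cdot\|$ for
the inner product and norm of $L_2((0,T))$. Covariances are extended to
complex functions as Hermitian forms. Lebesgue measure is denoted by
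$|\cdot|$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend
on $T,\theta,\theta',g$, and on fixed test functions, but not on frequencies
or mode numbers.

\section{The Observation Process}

For $\kappa\geq1$, let $X_\kappa$ solve
$\ddot X+2b\dot X+\kappa^2X=\dot w$, $X(0)=\dot X(0)=0$, where $w$ is a
standard Brownian motion. Then $X_\kappa(t)=\int_0^th_\kappa(t-r)\,dw(r)$,
where
$$
h_\kappa(t)=\ell^{-1}e^{-bt}\sin(\ell t),\qquad
\ell=\sqrt{\kappa^2-b^2}=\kappa+O(1/\kappa).
$$
The $u_k$ are independent, and $u_k$ has the law of $\sigma X_{ak}$; see
\cite[Section 2]{LL1}. For $\varphi\in\cD$, extended by zero, put
$$
G_\kappa\varphi(r)=\int_r^\infty h_\kappa(t-r)\varphi(t)\,dt,\quad r\in\bR,
\qquad L_\kappa=\partial^2-2b\,\partial+\kappa^2.
$$
Then $L_\kappa G_\kappa\varphi=G_\kappa L_\kappa\varphi=\varphi$ and
$\int_0^TX_\kappa\varphi\,dt=\int_0^TG_\kappa\varphi\,dw$. We also write
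$$
p_k=g_k^2,\qquad m_b(\tau)=\int_0^\tau e^{-2br}dr.
$$

\begin{definition}
The observation \eqref{Y} is the family
$Y(\varphi)=\sum_kg_k\int_0^Tu_k\varphi\,dt$, indexed by real
$\varphi\in\cD$. Its law $\bP^g_\theta$ is centered Gaussian with covariance
$$
Q_\theta(\varphi,\psi)=\sigma^2\sum_{k\geq1}p_k\,
(G_{ak}\varphi,G_{ak}\psi).
$$
\end{definition}

For $\chi\in\cD$ let $\chi_\omega(t)=\chi(t)e^{i\omega t}$, and let
$$
E(\kappa,\omega)=
\frac{1}{\big(1+(\kappa-\omega)^2\big)\big(1+(\kappa+\omega)^2\big)}.
$$
We call frequencies $\omega_n\geq1$ \emph{separated} if each interval
$[m,m+1)$, $m\in\bZ$, contains at most one of them. Estimate \eqref{H1} below
shows, in particular, that the series for $Q_\theta$ converges exactly when
$\sum k^{-4}p_k<\infty$.

\begin{lemma}
\label{lem:G}
Let $0\neq\chi\in\cD$ and $H(\kappa,\omega)=\|G_\kappa\chi_\omega\|^2$.
Uniformly in $\kappa,\omega\geq1$, in separated $\omega_n$, and in finite
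sequences $z_n$,
\begin{gather}
\label{bessel}
\Big\|G_\kappa\sum_nz_n\chi_{\omega_n}\Big\|^2\lesssim
\sum_n|z_n|^2E(\kappa,\omega_n),\\
\label{H1}
H(\kappa,\omega)\asymp E(\kappa,\omega),\qquad
|\partial_\kappa H(\kappa,\omega)|\lesssim\kappa^{-2},\\
\label{H2}
(\kappa^2-\omega^2)^2H(\kappa,\omega)=
\|\chi\|^2+O\big((1+|\kappa-\omega|)^{-1}\big).
\end{gather}
\end{lemma}

\begin{proof}
The Fourier transform of $e^{-(1-b)t}h_\kappa(t)1_{t>0}$ has squared modulus
$E(\ell,\xi)$. The Fourier transform of $e^{(1-b)t}\chi_\omega(t)$ is
$O((1+|\xi-\omega|)^{-6})$. By the Plancherel theorem and the Cauchy--Schwarz
inequality, the left side of \eqref{bessel} is at most a constant times
$$
\sum_n|z_n|^2\int_\bR E(\ell,\xi)(1+|\xi-\omega_n|)^{-6}d\xi.
$$
Since $E(\ell,\xi)\lesssim(1+|\xi-\omega|)^4E(\kappa,\omega)$, we get
\eqref{bessel}, and with it $H\lesssim E$. The opposite bound follows from
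$$
\|\chi\|^2=(G_\kappa\chi_\omega,L_\kappa^*\chi_\omega)
\lesssim H^{1/2}\big(|\kappa^2-\omega^2|+\omega\big)\lesssim(H/E)^{1/2}.
$$
The bound on $\partial_\kappa H$ holds because
$|h_\kappa|+|\partial_\kappa h_\kappa|\lesssim1/\kappa$ on $[0,T]$. Finally,
$$
L_\kappa\chi_\omega=(\kappa^2-\omega^2)\chi_\omega
+2i\omega(\chi'-b\chi)_\omega+(\chi''-2b\chi')_\omega.
$$
Applying $G_\kappa$ and \eqref{bessel}, we find
$\|\chi_\omega-(\kappa^2-\omega^2)G_\kappa\chi_\omega\|\lesssim
\omega E^{1/2}\lesssim(1+|\kappa-\omega|)^{-1}$, which gives \eqref{H2}.
\end{proof}

The power of $Y$ near the frequency $\omega$ is therefore comparable to
$$
S_a(\omega)=\sum_jp_jE(aj,\omega).
$$
We also need a version that does not involve the speed:
$$
s_k=\sum_{j\geq 1}V(k,j)p_j,\qquad V(k,k)=1,\qquad
V(k,j)=\frac{k^2}{(k^2-j^2)^2}\quad(j\neq k).
$$
Thus $s_k$ is the weight $p_k$ of the $k$-th line plus the contribution of
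the tails of the other lines. Directly from the definitions,
\begin{equation}
\label{S}
S_a(ak)\asymp k^{-2}s_k,\qquad
S_a(\omega')\lesssim(1+|\omega-\omega'|)^4S_a(\omega).
\end{equation}

\begin{lemma}
\label{lem:V}
There is an absolute constant $C_0$ such that
\begin{equation}
\label{VV}
\sum_jV(k,j)s_j\leq C_0s_k,\qquad \sum_jV(k,j)j^{-2}\leq C_0k^{-2}.
\end{equation}
If $p_j\leq s_j/(2C_0)+Bj^{-2}$ for some $B$ and all $j$, then $k^2s_k$ is
bounded.
\end{lemma}

\begin{proof}
Let $D(k,j)=|k^2-j^2|+k+j=(1+|k-j|)(k+j)$, so that
$V(k,j)\asymp k^2D(k,j)^{-2}$. From $D(k,i)\leq D(k,j)+D(j,i)$ we get
$$
\frac1{D(k,j)^2D(j,i)^2}\leq\frac2{D(k,i)^2}
\Big(\frac1{D(k,j)^2}+\frac1{D(j,i)^2}\Big).
$$
Since $\sup_k\sum_jj^2D(k,j)^{-2}<\infty$, it follows that
$\sum_jV(k,j)V(j,i)\lesssim V(k,i)$. Summing against $p_i$ gives the first
inequality in \eqref{VV}. The case $i=1$ gives the second, because
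$V(j,1)\asymp j^{-2}$. Under the last assumption of the lemma, \eqref{VV}
yields $s_k\leq s_k/2+C_0Bk^{-2}$.
\end{proof}

The next result explains condition \eqref{inf}.

\begin{theorem}
\label{th:smooth}
If $\sum k^4g_k^4<\infty$, then $\bP^g_\theta\sim\bP^g_{\theta'}$ for every
$T$ and all $\theta,\theta'\in\Theta$ with $\sigma=\sigma'$.
\end{theorem}

\begin{proof}
Put $\Phi(r)=\int_r^T(t-r)\varphi(t)\,dt$. Integrating by parts twice, we get
$G_\kappa\varphi=(I+K_\kappa)\Phi$, where
$K_\kappa\Phi(r)=\int_r^Th_\kappa''(t-r)\Phi(t)\,dt$. Since
$h_\kappa''(t)=-\kappa e^{-bt}\sin(\kappa t)+O(1)$, the operator
$K_\kappa+K_\kappa^*+K_\kappa^*K_\kappa$ has kernel
$$
\tfrac12\kappa^2e^{-b|t-t'|}m_b(t\wedge t')\cos\kappa(t-t')+O(\kappa).
$$
By assumption $(k^2p_k)$ is square-summable, and so $\sum kp_k<\infty$. Hence
the sum of these kernels over $\kappa=ak$, with weights $p_k$, converges in
$L_2((0,T)^2)$. Thus $Q_\theta$ is a Hilbert--Schmidt perturbation of the
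form $\sigma^2\|\Phi\|^2\sum p_k$, which does not depend on $a$ or $b$. Also,
$Q_\theta(\varphi,\varphi)\gtrsim\|\Phi\|^2$, because $K_\kappa$ is a
Volterra operator and so $I+K_\kappa$ is invertible. The Feldman--H\'ajek
theorem completes the proof.
\end{proof}

\section{Speeds That Cannot Be Distinguished}

We begin with the sufficiency of \eqref{pisot}.

\begin{theorem}
\label{th:ex}
Under \eqref{pisot}, there is an informative sensor with $g_k=O(k^\gamma)$
such that $\bP^g_\theta\sim\bP^g_{\theta'}$ for every $T>0$.
\end{theorem}

\begin{proof}
Put $c=(\sigma'/\sigma)^2\in(1,\lambda^4)$. The trace of $\lambda^n$ is an
integer exponentially close to $\lambda^n$. Discarding the first few traces,
we get integers $1\leq k_0<k_1<\cdots$ with $k_n\asymp\lambda^n$ and
$\sum_{n\geq1}(k_n-\lambda k_{n-1})^2<\infty$. Define
$$
g_{k_0}=\Big(\frac c{c-1}\Big)^{1/2},\qquad g_{k_n}=c^{n/2}\quad(n\geq1),
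$$
and $g_k=0$ for all other $k$. This is an informative sensor, and
$g_k=O(k^\gamma)$.

Below, all oscillators in a sum are independent. Under $\theta$, the process
$Y/\sigma$ has the law of $\sum_{n\geq0}g_{k_n}X_{\kappa_n}$ with
$\kappa_n=ak_n$. Under $\theta'$, it has the law of
$$
\Big(\frac{c^2}{c-1}\Big)^{1/2}X_{a'k_0}+\sum_{n\geq1}c^{(n+1)/2}X_{a'k_n}.
$$
Since $c^2/(c-1)=g_{k_0}^2+g_{k_1}^2$, the first term splits into two
independent copies of $X_{a'k_0}$ with coefficients $g_{k_0}$ and $g_{k_1}$.
So under $\theta'$ the law of $Y/\sigma$ is that of
$\sum_{n\geq0}g_{k_n}X_{\kappa_n'}$, where $\kappa_0'=a'k_0$ and
$\kappa_n'=a'k_{n-1}$ for $n\geq1$. The two sums now have the same
coefficients.

By the Girsanov formula for one mode \cite[Section 3]{LL1}, the relative
entropy of the law of $X_{\kappa_n'}$ with respect to that of $X_{\kappa_n}$
is
$$
\tfrac12\big(\kappa_n^2-(\kappa_n')^2\big)^2\,
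\bE\int_0^TX_{\kappa_n'}^2(t)\,dt\lesssim(\kappa_n-\kappa_n')^2.
$$
These numbers are summable. Hence the law of the sequence $(X_{\kappa'_n})$
is absolutely continuous with respect to that of $(X_{\kappa_n})$, and so
$\bP^g_{\theta'}\ll\bP^g_\theta$. Being Gaussian, the two laws are
equivalent.
\end{proof}

\begin{remark}
For $\lambda=c=2$ and $k_n=2^n$, the proof shows that
$Y=\sqrt2\,u_1+\sum_{n\geq1}2^{n/2}u_{2^n}$ has equivalent laws under
$(a,b,\sigma)$ and $(2a,b,\sqrt2\,\sigma)$. For the golden ratio one can take
the Fibonacci numbers as the $k_n$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}(2)]
Let $g_k=k$ and $t_*=2\pi/a\geq T$. With $\ell_k=\sqrt{a^2k^2-b^2}$, put
$$
\Gamma_N(z)=\sum_{k\leq N}\frac{a^2k^2}{\ell_k^2}\cos(\ell_kz),\qquad
D_N(z)=\frac12+\sum_{k\leq N}\cos(akz).
$$
By direct integration, the covariance of $\sum_{k\leq N}ku_k$ at times $t,t'$
is
$$
\frac{\sigma^2}{2a^2}\Big(e^{-b|t-t'|}m_b(t\wedge t')\Gamma_N(t-t')
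-\frac12\int_{|t-t'|}^{t+t'}e^{-bz}\Gamma_N(z)\,dz\Big).
$$
The $k$-th term of $\Gamma_N$ is
$\cos(akz)+\frac{b^2z}{2ak}\sin(akz)+O(k^{-2})$ on $[-2T,2T]$. Therefore
$\Gamma_N-D_N$ converges boundedly there.

The Dirichlet kernel $D_N$ satisfies $\int D_N\psi\to(\pi/a)\psi(0)$ for
Lipschitz $\psi$ supported in $(-t_*,t_*)$. The integrals
$\int_{|t-t'|}^{t+t'}e^{-bz}D_N(z)\,dz$ are uniformly bounded, and for almost
all $t,t'\in(0,T)$ they converge to $(\pi/a)e^{-bt_*}1_{t+t'>t_*}$.
Consequently, for real $\varphi\in\cD$,
\begin{equation}
\label{white}
Q_\theta(\varphi,\varphi)=\frac{\pi\sigma^2}{2a^3}\int_0^Tm_b\varphi^2dt
+\int_0^T\!\!\int_0^TB(t,t')\varphi(t)\varphi(t')\,dt\,dt',
\end{equation}
where $|B(t,t')|\lesssim t\wedge t'+1_{t+t'>T}$.

We have $m_b(t)\asymp t$, and $B(t,t')^2/(tt')$ is integrable on $(0,T)^2$.
So the second term in \eqref{white} is a Hilbert--Schmidt form on
$L_2(m_b\,dt)$. The operator $G_a$ is continuous from this space to
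$L_2((0,T))$, since $|h_a(t-r)|\lesssim t$ for $0\leq r\leq t$. It is
injective, since $L_aG_a\varphi=\varphi$ in the sense of distributions. As
$Q_\theta(\varphi,\varphi)\geq\sigma^2\|G_a\varphi\|^2$, the form
\eqref{white} has no null vector in $L_2(m_b\,dt)$. By the Fredholm
alternative it is comparable to its first term. Thus $\bP^g_\theta$ is
equivalent to the Gaussian law whose covariance is that term. The same
argument applies to $\theta'$, and the first terms coincide because $b=b'$
and $\sigma^2/a^3=(\sigma')^2/(a')^3$.
\end{proof}

\section{Identifying the Coefficients}

Throughout this section, $g$ is informative, $\theta\neq\theta'$, $a\leq a'$,
and $\bP^g_\theta\sim\bP^g_{\theta'}$. We put $S=S_a$ and
$c=(\sigma'/\sigma)^2$. The symbol $\varepsilon_k$ denotes a nonnegative
square-summable sequence. It is enlarged finitely many times and is fixed
after Lemma \ref{lem:match}.

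By the Feldman--H\'ajek theorem, $Q_\theta\asymp Q_{\theta'}$. Hence
\eqref{H1} gives
\begin{equation}
\label{SS}
S_{a'}(\omega)\asymp S(\omega),\quad\omega\geq1.
\end{equation}
By \eqref{bessel}, for separated $\omega_n$ the map
$(z_n)\mapsto\sum z_nS(\omega_n)^{-1/2}\chi_{\omega_n}$ is bounded from the
square-summable sequences to the completion of $(\cD,Q_\theta)$. Since
$Q_\theta-Q_{\theta'}$ is Hilbert--Schmidt on that space, for
$\chi,\eta\in\cD$ we have
\begin{equation}
\label{HS}
\sum_n\frac{|(Q_\theta-Q_{\theta'})(\chi_{\omega_n},\eta_{\omega_n})|^2}
{S(\omega_n)^2}\lesssim1,
\end{equation}
uniformly over all separated sequences.

A shift in time isolates the lines from their tails. Let $\chi,\eta$ be
supported in $(0,T-\tau)$, and write
$$
\chi^\tau=\chi(\cdot-\tau),\qquad
\hat\chi(\xi)=\int e^{-bt-i\xi t}\chi(t)\,dt.
$$
We claim that, for $\omega\geq1$,
\begin{multline}
\label{shift}
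Q_\theta(\chi^\tau_\omega,\eta^\tau_\omega)-Q_\theta(\chi_\omega,\eta_\omega)\\
=\frac{\sigma^2m_b(\tau)}{4\omega^2}\sum_jp_j\,
(\hat\chi\,\overline{\hat\eta})(aj-\omega)+O\big(S_a(\omega)/\omega\big).
\end{multline}
Indeed, $G_\kappa$ commutes with shifts, so the left side equals
$\sigma^2\sum_jp_j\int_{-\tau}^0G_{aj}\chi_\omega\,
\overline{G_{aj}\eta_\omega}\,dr$. For $r\leq0$,
$$
G_\kappa\chi_\omega(r)=\frac{e^{br}}{2i\ell}
\Big(e^{-i\ell r}\hat\chi(-\ell-\omega)-e^{i\ell r}\hat\chi(\ell-\omega)\Big).
$$
The functions $\hat\chi,\hat\eta$ are of Schwartz class,
$\ell=\kappa+O(1/\kappa)$, and
$\max(\kappa/\omega,\omega/\kappa)\leq1+|\kappa-\omega|$. So in the integral
we can drop the terms evaluated at $-\ell-\omega$, replace $\ell-\omega$ by
$\kappa-\omega$, and replace $\ell^{-2}$ by $\omega^{-2}$. The total error is
$O(\omega^{-3}(1+|\kappa-\omega|)^{-4})=O(E(\kappa,\omega)/\omega)$, which
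proves \eqref{shift}.

\begin{lemma}
\label{lem:b}
For every $T>0$, we have $b=b'$ and $\lambda>1$.
\end{lemma}

\begin{proof}
Take a nonzero $\chi=\eta\geq0$ supported in $(0,T/3)$. Put
$A_k=\sigma^2\sum_jp_j|\hat\chi(aj-ak)|^2$. Define $A_k'$ in the same way,
with $\sigma',b',a'j$ in place of $\sigma,b,aj$. Apply \eqref{shift} to
$\theta$ and $\theta'$ at $\omega=ak$. By \eqref{S}, \eqref{SS}, and
\eqref{HS},
$$
|m_b(\tau)A_k-m_{b'}(\tau)A_k'|\leq\varepsilon_ks_k,\qquad
\tau=T/3,\ 2T/3.
$$
Suppose $b\neq b'$. Since $m_b(2\tau)/m_b(\tau)=1+e^{-2b\tau}$, the two
linear forms on the left are independent. So
$p_k\lesssim A_k\lesssim\varepsilon_ks_k$. By Lemma \ref{lem:V}, $k^2s_k$ is
bounded. Then $k^2p_k\lesssim\varepsilon_k$, contrary to \eqref{inf}.

Thus $b=b'$. If also $a=a'$, then $Q_{\theta'}=cQ_\theta$. On an
infinite-dimensional space equivalence then forces $c=1$, that is,
$\theta=\theta'$.
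\end{proof}

From now on, assume $a'T>2\pi$. Put
$$
k^+=\lfloor\lambda k+1/2\rfloor,\qquad d_k=k^+-\lambda k.
$$
The map $k\mapsto k^+$ is injective. We call the positive integers outside
its range \emph{unmatched}. By \eqref{S} and \eqref{SS},
\begin{equation}
\label{ss}
s_j\asymp s_k\quad\text{if } |j-\lambda k|\leq\lambda/2;
\quad\text{in particular, } s_{k^+}\asymp s_k.
\end{equation}

\begin{lemma}
\label{lem:match}
For all $k$ and all unmatched $j$,
\begin{equation}
\label{match}
|p_{k^+}-cp_k|+|d_k|\,p_k\leq\varepsilon_ks_k,\qquad
p_j\leq\varepsilon_js_j.
\end{equation}
\end{lemma}

\begin{proof}
Define $\eta$ by letting $e^{-bt}\eta(t)$ be the convolution of the uniform
density on $[0,2\pi/a']$ with a smooth probability density supported in
$(0,t_0)$. Choose $t_0<\pi/a'$ so small that $\tau=T-2\pi/a'-t_0>0$. This is
the only place where $a'T>2\pi$ is used. Then $\hat\eta(0)=1$,
$\hat\eta(a'n)=0$ for integers $n\neq0$, and $\hat\eta$ has no zeros on
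$[-a'/2,a'/2]$.

For $\nu=0,1,2$, the function $\chi=e^{bt}(-i\partial)^\nu(e^{-bt}\eta)$
satisfies $\hat\chi(\xi)=\xi^\nu\hat\eta(\xi)$. Apply \eqref{shift} to
$\theta$ and $\theta'$ at $\omega=a'k$. The sum for $\theta'$ equals $p_k$ if
$\nu=0$ and vanishes otherwise. Since $k^2S(a'k)\asymp s_k$, estimate
\eqref{HS} gives
\begin{equation}
\label{three}
\Big|\sum_jp_j(aj-a'k)^\nu|\hat\eta(aj-a'k)|^2-cp_k1_{\nu=0}\Big|
\leq\varepsilon_ks_k.
\end{equation}
For $\nu=2$ all terms are nonnegative, and $|aj-a'k|\geq1/2$ when
$j\neq k^+$. Hence, in each of the three sums, the absolute values of the
terms with $j\neq k^+$ add up to $O(\varepsilon_ks_k)$. The case $\nu=1$ now
gives $|d_k|p_{k^+}\lesssim\varepsilon_ks_k$. Since
$|\hat\eta(ad_k)|^2=1+O(|d_k|)$, the case $\nu=0$ gives
$|p_{k^+}-cp_k|\lesssim\varepsilon_ks_k$. The first inequality in
\eqref{match} follows.

If $j\geq\lambda$ is unmatched, choose $k$ with $|j-\lambda k|\leq\lambda/2$.
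Then $1/2\leq|aj-a'k|\leq a'/2$, so the case $\nu=2$ and \eqref{ss} give
$p_j\lesssim\varepsilon_ks_j$. Each $k$ is used for a bounded number of $j$.
For the finitely many $j<\lambda$ it is enough that $p_j\leq s_j$.
\end{proof}

We turn to the spectrum between the lines. For non-integer $z>0$, define
$$
f(z)=\sum_j\frac{p_jz^4}{(j^2-z^2)^2},\qquad f_n(z)=c^{-n}f(\lambda^nz).
$$
All the $f_n$ are defined outside a countable set.

\begin{lemma}
\label{lem:floor}
The functions $f_n$ converge almost everywhere on $(0,\infty)$ to a limit $F$
with $0<F<\infty$. There is a $q<1$ such that, on each compact interval in
$(0,\infty)$ and for large $n$, we have $f_n/F=1+O(q^n)$ outside a set of
measure $O(q^n)$. Moreover, $c\geq1$, and if $c=1$, then $\sum p_j<\infty$.
\end{lemma}

\begin{proof}
Fix $\chi\in\cD$ with $\|\chi\|=1$. Let $K$ be large, $R=K^{1/20}$,
$z\in[K,2K]$, and $\omega=a'z$. Put
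$e(\kappa)=(\kappa^2-\omega^2)^{-2}-H(\kappa,\omega)$. Then
\begin{multline}
\label{decomp}
\frac{f(\lambda z)-cf(z)}{\omega^4}
=\sigma^{-2}(Q_\theta-Q_{\theta'})(\chi_\omega,\chi_\omega)\\
+\sum_k\big(p_{k^+}e(ak^+)-cp_ke(a'k)\big)
+\sum_{j\ \mathrm{unmatched}}p_je(aj).
\end{multline}
Discard the values of $z$ for which one of the following holds:
\begin{itemize}
\item $\omega$ is within $1/R$ of $a\bZ\cup a'\bZ$;
\item $|(Q_\theta-Q_{\theta'})(\chi_\omega,\chi_\omega)|>S(\omega)/R$;
\item $\omega$ is within $R$ of $ak$ or $a'k$ for some $k$ with
$\varepsilon_k>R^{-9}$.
\end{itemize}
The first set has measure $O(K/R)$. By \eqref{HS}, the frequencies in the
second set lie in $O(R^2)$ unit intervals. The third set has measure
$O(R^{19})=O(K/R)$. We show that, for the remaining $z$, the right side of
\eqref{decomp} is $O(S(\omega)/R)$.

By \eqref{H2}, $|e(\kappa)|\lesssim E(\kappa,\omega)/R$ when
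$|\kappa-\omega|\geq R/2$. So, by \eqref{SS}, the terms with
$|a'k-\omega|>R$ or $|aj-\omega|>R$ contribute $O(S(\omega)/R)$.

There are $O(R)$ other terms. If the distances from $\kappa$ and $\kappa'$ to
$\omega$ lie in $[1/R,2R]$, then \eqref{H1} gives
$$
|e(\kappa)|\lesssim R^2K^{-2},\qquad
|e(\kappa)-e(\kappa')|\lesssim R^3K^{-2}|\kappa-\kappa'|.
$$
By \eqref{match}, the term with index $k$, in either sum, is therefore
$O(R^3\varepsilon_ks_kK^{-2})$. Here $\varepsilon_k\leq R^{-9}$, and
$s_kK^{-2}\lesssim R^4S(\omega)$ by \eqref{S} and \eqref{SS}. Each of these
terms is thus $O(R^{-2}S(\omega))$, as required.

Since $\omega^4S(\omega)\asymp\omega^4S_{a'}(\omega)\leq f(z)$, we have
proved that
$$
f(\lambda z)=cf(z)\big(1+O(K^{-1/20})\big)
$$
on $[K,2K]$ outside a set of measure $O(K^{19/20})$. Put
$q=\lambda^{-1/20}$. After rescaling, on any fixed compact interval
$f_{n+1}/f_n=1+O(q^n)$ outside a set of measure $O(q^n)$. Summing these
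bounds and using the Borel--Cantelli lemma, we get the first two assertions.
The last one follows from $c^nf_n(z)\geq\sum_{j<\lambda^nz}p_j$.
\end{proof}

Next we find a line that stays visible under iteration of $k\mapsto k^+$.
This is possible because dilation moves the neighbors of a line away from it.

\begin{lemma}
\label{lem:chain}
There is a strictly increasing sequence $k_n$ with $k_{n+1}=k_n^+$,
$\sum_nd_{k_n}^2<\infty$, $p_{k_n}>0$, and $p_{k_{n+1}}/p_{k_n}\to c$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sequence $k^2s_k$ is unbounded.} Suppose it is bounded.
Then $y_k=k^2p_k$ is bounded too. By \eqref{match} and $c\geq1$, for all
large $k$,
$$
y_k\leq(k/k^+)^2y_{k^+}+C\varepsilon_k\leq\lambda^{-1}y_{k^+}+C\varepsilon_k.
$$
Iterating, we get $y_k\leq C\sum_{n\geq0}\lambda^{-n}\varepsilon_{k^{(n)}}$,
where $k\mapsto k^{(n)}$ is the $n$-th iterate of $k\mapsto k^+$. The
iterates are injective, so $\sum y_k^2<\infty$ by Minkowski's inequality.
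This contradicts \eqref{inf}.

\emph{Step 2: a contraction estimate.} Fix $\delta\in(0,1/2)$ so small that
$\alpha=(\lambda+\delta)^2/(\lambda-2\delta)^4<1$. Call $k$ \emph{regular} if
$|d_k|\leq\delta$. For distinct regular $i$ and $k$ we have
$|i^+\pm k^+|\geq(\lambda-2\delta)|i\pm k|$ and $k^+\leq(\lambda+\delta)k$.
Hence
$$
V(k^+,i^+)\leq\alpha V(k,i).
$$
By \eqref{match} and \eqref{ss}, as $j\to\infty$, we have $p_j=cp_i+o(s_j)$
if $j=i^+$ with $i$ regular, and $p_j=o(s_j)$ for all other $j$. For each
$\rho>0$ there is a $B_\rho>0$ such that these remainders are at most
$\rho s_j+B_\rho j^{-2}$ for all $j$. By \eqref{VV}, for regular $k$,
$$
s_{k^+}\leq cp_k+c\alpha s_k+C_0\rho\,s_{k^+}+C_0B_\rho k^{-2}.
$$
Use $s_{k^+}\lesssim s_k$ on the right and take $\rho$ small. We obtain
$\beta<1$ and $B>0$ such that
\begin{equation}
\label{contr}
s_{k^+}\leq c\big(p_k+\beta s_k+Bk^{-2}\big)\quad\text{for all regular }k.
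\end{equation}

\emph{Step 3: iteration.} Fix $M\geq2C_0$ with $2+\beta M<M$. Call $k$
\emph{visible} if $s_k\leq Mp_k$ and $k^2p_k\geq B$. There are infinitely
many visible $k$, since otherwise Lemma \ref{lem:V} would contradict Step 1.
For visible $k$, \eqref{match} gives
\begin{equation}
\label{vis}
|d_k|\leq M\varepsilon_k,\qquad |p_{k^+}/p_k-c|\leq M\varepsilon_k.
\end{equation}
So a sufficiently large visible $k$ is regular, and by \eqref{contr} and
$c\geq1$,
$$
\frac{s_{k^+}}{p_{k^+}}\leq\frac{2+\beta M}{1-M\varepsilon_k}\leq M,\qquad
(k^+)^2p_{k^+}\geq\Big(\frac{k^+}k\Big)^2(1-M\varepsilon_k)B\geq B.
$$
Thus $k^+>k$ is visible as well. Start from a large visible $k_0$ and
iterate. The required properties follow from \eqref{vis}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(1)]
Sufficiency is Theorem \ref{th:ex}. For necessity, Lemma \ref{lem:b} gives
$b=b'$ and $\lambda>1$. The sequence of Lemma \ref{lem:chain} satisfies
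$k_{n+1}=\lambda k_n+d_{k_n}$. Hence $\xi_0=\lim\lambda^{-n}k_n$ exists, and
$$
\xi_0\lambda^n-k_n=\sum_{m\geq0}\lambda^{-m-1}d_{k_{n+m}}.
$$
The right side is square-summable in $n$, and $\xi_0>0$ because
$k_n\to\infty$. By Pisot's theorem, $\lambda$ is a Pisot number.

Next, $p_{k_n}=c^ne^{o(n)}$, that is, $|g_{k_n}|=k_n^{\gamma+o(1)}$ with
$\lambda^{2\gamma}=c$. Since $\sum k^{-4}p_k<\infty$, we get
$c\leq\lambda^4$. Lemma \ref{lem:floor} gives $c\geq1$. It remains to exclude
the two endpoints.

Suppose that $c=1$ or $c=\lambda^4$. Put $M_0=\sum p_j\in(0,\infty)$ in the
first case and $M_0=0$ in the second. We claim that
\begin{equation}
\label{const}
F=M_0\quad\text{almost everywhere.}
\end{equation}
Let $\mu_n$ be the measure with mass $c^{-n}p_j$ at $j^2\lambda^{-2n}$,
$j\geq1$. Then
$$
\zeta^{-2}f_n(\sqrt\zeta)=\int\frac{\mu_n(dy)}{(y-\zeta)^2}.
$$
The finite measures $(1+y)^{-2}\mu_n(dy)$ converge weakly to the point mass
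$M_0$ at $0$. This is clear if $c=1$. If $c=\lambda^4$, their total mass is
$\sum_jp_j(\lambda^{2n}+j^2)^{-2}$, which tends to $0$.

Fix a compact interval $I\subset(0,\infty)$ and put
$U_n(\zeta)=\int_I(y-\zeta)^{-2}\mu_n(dy)$, $\zeta\in\bR$. By the weak
convergence, $\mu_n(I)\to0$ and
$$
U_n(\zeta)\to U(\zeta):=\zeta^{-2}\big(F(\sqrt\zeta)-M_0\big)
\quad\text{for almost all }\zeta\in I.
$$
In particular $U\geq0$. We now use an elementary estimate of the kind
familiar from the Marcinkiewicz integral. For $A>0$, the set $\{U_n>A\}$ is a
finite union of disjoint bounded intervals $J=(\zeta_1,\zeta_2)$. They
contain all atoms of $\mu_n$ in $I$, and $U_n=A$ at their endpoints. For
$y\in J$,
$$
\int_{\bR\setminus J}\frac{d\zeta}{(y-\zeta)^2}
=\frac1{y-\zeta_1}+\frac1{\zeta_2-y}
\leq\frac{|J|}{(y-\zeta_1)^2}+\frac{|J|}{(y-\zeta_2)^2}.
$$
Integrating over $I\cap J$ against $\mu_n$ and summing over $J$, we get
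$$
\int_{\{U_n\leq A\}}U_n\,d\zeta\leq2A\,|\{U_n>A\}|.
$$
The set $\{U_n>A\}$ lies within distance $(\mu_n(I)/A)^{1/2}$ of $I$. So
Fatou's lemma gives
$$
\int_{I\cap\{U<A\}}U\,d\zeta\leq2A\,|I\cap\{U\geq A\}|.
$$
The function $U$ does not depend on $I$. By the Lebesgue differentiation
theorem, $U=0$ almost everywhere on $\{U<A\}$. Letting $A\to\infty$ proves
\eqref{const}.

If $c=\lambda^4$, then \eqref{const} contradicts $F>0$. If $c=1$, then
\eqref{const} and Lemma \ref{lem:floor} show that $f_n\leq2M_0$ on
$[\xi_0/2,2\xi_0]$ outside a set of measure $O(q^n)$. But the single term
$j=k_n$ gives, on that interval,
$$
f_n(z)\gtrsim p_{k_n}(z-\lambda^{-n}k_n)^{-2}.
$$
So $f_n>2M_0$ almost everywhere on a subinterval of length at least a
constant times $p_{k_n}^{1/2}=e^{o(n)}$. This is again a contradiction. Hence
$1<c<\lambda^4$, which is the last condition in \eqref{pisot}.
\end{proof}

\begin{thebibliography}{99}

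\bibitem{AGT}
O.~Assaad, J.~Gamain, and C.~A. Tudor.
\newblock Quadratic variation and drift parameter estimation for the
stochastic wave equation with space-time white noise.
\newblock {\em Stoch. Dyn.}, 22, 2022.

\bibitem{Fel}
J.~Feldman.
\newblock Equivalence and perpendicularity of {G}aussian processes.
\newblock {\em Pacific J. Math.}, 8:699--708, 1958.

\bibitem{Haj}
J.~H\'ajek.
\newblock On a property of normal distributions of any stochastic process.
\newblock {\em Czechoslovak Math. J.}, 8:610--618, 1958.

\bibitem{HT}
F.~Hildebrandt and M.~Trabs.
\newblock Parameter estimation for {SPDE}s based on discrete observations in
time and space.
\newblock arXiv:1910.01004, 2019.

\bibitem{Jan}
J.~Jan\'ak.
\newblock Parameter estimation for stochastic wave equation based on
observation window.
\newblock arXiv:1806.07743, 2018.

\bibitem{LL1}
W.~Liu and S.~V. Lototsky.
\newblock Estimating speed and damping in the stochastic wave equation.
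\newblock arXiv:0810.0046, 2008.

\bibitem{LL2}
W.~Liu and S.~V. Lototsky.
\newblock Parameter estimation in diagonalizable stochastic hyperbolic
equations.
\newblock arXiv:0906.4353, 2009.

\bibitem{Pis}
C.~Pisot.
\newblock La r\'epartition modulo 1 et les nombres alg\'ebriques.
\newblock {\em Ann. Scuola Norm. Sup. Pisa (2)}, 7:205--248, 1938.

\bibitem{Sal}
R.~Salem.
\newblock {\em Algebraic numbers and {F}ourier analysis}.
\newblock Heath, Boston, 1963.

\bibitem{Sie}
C.~L. Siegel.
\newblock Algebraic integers whose conjugates lie in the unit circle.
\newblock {\em Duke Math. J.}, 11:597--602, 1944.

\bibitem{TTZ}
A.~Tiepner, M.~Trabs, and E.~Ziebell.
\newblock Statistical inference for the stochastic wave equation based on
discrete observations.
\newblock arXiv:2602.04708, 2026.

\bibitem{TZ}
A.~Tiepner and E.~Ziebell.
\newblock Parameter estimation in hyperbolic linear {SPDE}s from multiple
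measurements.
\newblock arXiv:2407.13461, 2024.

\bibitem{Z}
E.~Ziebell.
\newblock Non-parametric estimation for the stochastic wave equation.
\newblock arXiv:2404.18823, 2024.

\end{thebibliography}

\section*{Appendix}

The proofs rely on the following two classical results.

\begin{FH}
Let $Q$ and $Q'$ be inner products on a real vector space $\mathcal V$. The
laws of the centered Gaussian families indexed by $\mathcal V$ with
covariances $Q$ and $Q'$ are either equivalent or singular. They are
equivalent if and only if $Q$ and $Q'$ define equivalent norms and $Q-Q'$ is
represented by a Hilbert--Schmidt operator on the completion of
$(\mathcal V,Q)$.
\end{FH}

See Feldman \cite{Fel} and H\'ajek \cite{Haj}.

\begin{PT}
Let $\lambda>1$ and $\xi_0\neq0$ be real numbers such that
$\sum_{n\geq0}\operatorname{dist}(\xi_0\lambda^n,\bZ)^2<\infty$. Then
$\lambda$ is a Pisot number.
\end{PT}

See Pisot \cite{Pis} or Salem \cite[Chapter I]{Sal}.

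\end{document}
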